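\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\w{{\bf w}}\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}
\def\ba{{\bf a}}\def\bh{{\bf h}}\def\bu{{\bf u}}
\def\EB{{\mathbb E}}\def\RB{{\mathbb R}}
\def\WM{{\mathcal W}}\def\CM{{\mathcal C}}

\title{Autonomous cutting planes for distributed sparse learning:\\ Sparser solution implies fewer rounds on every data partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast methods for distributed sparse learning, such as proximal SCOPE, rely on a good data partition. On an arbitrary partition, the known round bounds for reaching high accuracy are polynomial in the condition number or in the dimension $d$, however sparse the solution is. We prove that sparsity of the solution alone is enough. Suppose that $p$ workers hold arbitrary convex losses, and that the objective grows quadratically, with constant $\mu$, around a minimizer with $s$ nonzero coordinates. Our method, AutoCut, reaches accuracy $\epsilon$ in $O(s\log\frac{d}{\mu\epsilon}\log^2p)$ rounds, with each worker broadcasting one vector per round. It needs no similarity between workers, no smoothness and no restricted eigenvalue condition. More generally, the number of rounds is nearly linear in the description length of the solution. We also prove that, when $s$ and $p$ are $d^{o(1)}$, every protocol with messages of this size needs $\Omega(s^{1-o(1)})$ rounds. This holds even for a linear model with elastic net on a uniformly random partition. The results concern communication: the local computation of AutoCut is exponential.
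\end{abstract}

\section{Introduction}

A sparse model is usually trained by solving
\begin{align}\label{eq:obj}
\min_{\w\in\RB^d}~P(\w)=\frac1n\sum_{i=1}^n f_i(\w)+R(\w).
\end{align}
Here $f_i$ is the loss of the $i$th instance, and $R$ is a regularizer such as the $L_1$ norm or the elastic net. The purpose of $R$ is to make the number $s$ of nonzero coordinates of the solution $\w^*$ much smaller than $d$. When the instances are divided among $p$ workers, the main cost is often the number of communication rounds. This paper asks whether a small $s$ reduces that cost.

One branch of existing methods exploits a good data partition. It includes DANE~\cite{dane}, DSVRG~\cite{dsvrg}, and the optimal methods under Hessian similarity~\cite{kovalev}. For sparse learning, Zhao, Zhang, Li and Li~\cite{pscope} proposed proximal SCOPE (pSCOPE). They measure a partition by its local-global gap, and prove linear convergence when this gap is small compared with the strong convexity constant. Their rate does not involve $s$, and their analysis does not cover bad partitions.

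A second branch works on every partition. Accelerated proximal gradient descent~\cite{fista} takes $O(\sqrt\kappa\log\frac1\epsilon)$ rounds, where $\kappa$ is the condition number. Arjevani and Shamir~\cite{as} showed that a broad class of methods cannot do better, even with unlimited local computation. Cutting plane methods avoid $\kappa$, but take about $d\log\frac1\epsilon$ rounds~\cite{tl}. The general bounds on total communication in~\cite{vww,ghadiri} are likewise at least quadratic in $d$.

A third branch does use sparsity. The statistical methods of~\cite{edsl,csl} need identically distributed local samples and restricted eigenvalue conditions. The sketching methods of~\cite{mai,sck} treat particular losses, with sketch sizes polynomial in $1/\epsilon$. On the negative side, Lasso needs $\Omega(d)$ bits~\cite{kw}, which is the size of a single message. For general convex losses, with $\kappa$ and $1/\epsilon$ large powers of $d$, all round bounds known to us are polynomial in $d$, even for $s=\log d$.

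In this paper we close this gap with a method called autonomous cutting planes (AutoCut). The contributions are as follows.
\begin{itemize}
\item On \emph{every} data partition, AutoCut needs $O(s\log\frac{d}{\mu\epsilon}\log^2p)$ rounds, where $\mu$ is the quadratic growth constant of $P$ (Corollary~\ref{cor:sparse}). In the example above, this is polylogarithmic in $d$ and $p$.
\item This follows from a general principle: the number of rounds is nearly linear in the description length of the solution under any prior fixed in advance (Theorem~\ref{thm:upper}).
\item The dependence on $s$ is nearly optimal among all protocols, even on the uniform partition (Theorem~\ref{thm:lower}). For ill-conditioned sparse problems, the worst partition and the uniform partition thus have nearly the same worst-case complexity.
\item AutoCut uses exhaustive local search. A second method runs in time $(d/\epsilon)^{O(s)}\mathrm{poly}(p)$, needs no growth condition, and uses a number of rounds polynomial in $s$, $p$ and $\log(d/\epsilon)$ (Theorem~\ref{thm:time}).
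\end{itemize}

The closest earlier idea is due to Braverman, Kol, Moran and Saxena~\cite{bkms}, who improve on Kane, Livni, Moran and Yehudayoff~\cite{klmy}. Two parties hold subsets of a finite domain $\Omega\subset\RB^d$, and are promised that the subsets either intersect or are linearly separable. They decide which case holds with $O(d\log d\log|\Omega|)$ bits, because one side of a separating hyperplane contains at most half of $\Omega$. Applied to epigraphs over a grid of sparse vectors, this argument would let two workers estimate the optimal value of~(\ref{eq:obj}). We start from this observation, and two difficulties remain. We need the minimizer, and not only its value. Also, with $p$ workers the argument guarantees only that a $1/p$ fraction is removed in each round. Lemma~\ref{lem:stall} resolves the first difficulty. Lemma~\ref{lem:phase} resolves the second, using rising prices and random proposals in the spirit of the auctions of Dobzinski, Nisan and Oren~\cite{dno}.

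\section{Preliminary}

We write $\|\cdot\|$ for the Euclidean norm, $w^{(j)}$ for the $j$th coordinate of $\w$, $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. Throughout, $d,p\ge2$ and $s\ge1$. The notation $\tilde O$ hides factors polylogarithmic in $d$, $p$ and $1/\epsilon$.

Worker $k$ holds the instances in $D_k$, where $D_1,\dots,D_p$ partition $[n]$. Put
\[
H_k(\w)=\frac pn\sum_{i\in D_k}f_i(\w)+R(\w),\qquad\text{so that}\qquad P=\frac1p\sum_{k=1}^pH_k .
\]
In the \emph{uniform partition}, each instance goes independently to a uniformly random worker. Let $P^*=P(\w^*)$ and $\WM=[-1,1]^d$. A point $\w$ is \emph{$\epsilon$-optimal} if $P(\w)\le P^*+\epsilon$.

We use the broadcast model of~\cite{as}. In one \emph{round}, all workers simultaneously send a message to the master, which forwards all $p$ messages to every worker. A message may depend on the sender's data, on earlier messages and on random bits. Local computation is free, and the master produces the output. Note that a worker receives $p$ messages per round, whereas in pSCOPE it receives only their average.

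\begin{assumption}\label{as:convex}
Each $H_k:\RB^d\to\RB$ is convex, $|H_k|\le1$ on $[-2,2]^d$, and $\w^*\in\WM$.
\end{assumption}

\begin{assumption}\label{as:growth}
For a known $\mu\in(0,1]$, we have $P(\w)-P^*\ge\frac\mu2\|\w-\w^*\|^2$ for all $\w\in\WM$.
\end{assumption}

The numerical bounds in Assumption~\ref{as:convex} are a choice of units. If $\|\w^*\|_\infty\le B_1$ and $|H_k|\le B_2$ on $[-2B_1,2B_1]^d$, rescaling replaces $\mu$ by $\min\{1,\mu B_1^2/B_2\}$ and $\epsilon$ by $\epsilon/B_2$. Both enter our round bounds only through logarithms. In particular, every partition in the sense of~\cite{pscope}, good or bad, is covered.

If $\w\in\WM$ and $\zeta\in\partial H_k(\w)$, then $H_k(\w+\mathrm{sign}(\zeta))\ge H_k(\w)+\|\zeta\|_1$. Hence
\begin{align}\label{eq:lip}
\|\zeta\|_1\le2,\qquad |H_k(\w)-H_k(\w')|\le2\|\w-\w'\|_\infty\quad\text{for }\w,\w'\in\WM .
\end{align}

\section{Autonomous Cutting Planes}

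Fix $\epsilon\in(0,1)$ and a probability distribution $\nu$ on a finite set $\Omega\subset\WM$. We call $\nu$ the \emph{prior}. It is a parameter of the algorithm, and no randomness of the data is assumed. Put
\[
\rho=\frac\epsilon3,\qquad\theta=\frac{\mu\rho^2}{6d},\qquad J=\lceil\log_2(48p)\rceil .
\]

\begin{definition}
A \emph{cut} of worker $k$ is an affine function $g$ such that $g\le H_k$ on $\WM$ and all $d+1$ coefficients of $g$ are multiples of $\theta/(3d)$ in $[-4,4]$. The finite set of these cuts is $\CM_k$. Every cut carries the label of its worker.
\end{definition}

A cut takes $O(d\log\frac d{\mu\epsilon})$ bits. To find the highest cut with slope $\y$, a worker minimizes $H_k(\w)-\y^T\w$ over $\WM$. This has the form of the local objective of pSCOPE. In pSCOPE the linear term is dictated by the global gradient. In AutoCut each worker chooses it.

A set $S$ of cuts gives the lower models
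\[
L_k^S(\w)=\max\big(\{-1\}\cup\{g(\w):g\in S\cap\CM_k\}\big),\qquad L^S=\frac1p\sum_{k=1}^pL_k^S ,
\]
and $L^S\le P$ on $\WM$.

\begin{definition}
The \emph{mass} of $S$ below the level $V$ is $\Phi(S,V)=\sum_{\w\in\Omega}\nu(\w)(V-L^S(\w))_+$. For a fixed $V$, the \emph{gain} of a set $A$ of cuts is $\Gamma(A|S)=\Phi(S,V)-\Phi(S\cup A,V)$. We write
\[
\beta_k(S)=\max_{g\in\CM_k}\Gamma(g|S),\qquad\beta(S)=\sum_{k=1}^p\beta_k(S).
\]
If $\Phi(S,V)>0$, let $\omega_{S,V}$ be the distribution on $\Omega$ proportional to $\nu(\w)(V-L^S(\w))_+$.
\end{definition}

AutoCut is given in Algorithm~\ref{alg:autocut}. It keeps a set $S$ of cuts and an upper level $U$. Each outer iteration chooses the level $V$ that splits the mass in half, and the workers try to remove the lower half. If they stall, the algorithm records a candidate solution and discards the upper half. The quantities $S$, $U$ and $V$ depend only on past messages, so every machine can compute them.

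\begin{algorithm}[t]
\caption{AutoCut}\label{alg:autocut}
\begin{algorithmic}[1]
\STATE Set $S=\emptyset$ and $U=2$;
\FOR{$t=0,1,\dots,T-1$, as long as $\Phi(S,U)>0$}
\STATE Let $V<U$ satisfy $\Phi(S,V)=\Phi(S,U)/2$; all gains below refer to $V$;
\FOR{each of $J$ phases}
\STATE Worker $k$ stores $\bar\beta_k=\beta_k(S)$, and is silent in this phase if $\bar\beta_k=0$;
\FOR{$j=1,\dots,J$}
\STATE Worker $k$ finds $A\subseteq\CM_k$ maximizing $\Gamma(A|S)-\frac{j\bar\beta_k}{2J}|A|$;
\STATE (One round) Worker $k$ sends a uniformly random member of its set $A$, if $A\ne\emptyset$;
\STATE All cuts sent in this round are added to $S$;
\ENDFOR
\ENDFOR
\STATE (One round) Worker $k$ sends a cut attaining $\beta_k(S)$, used only to compute $\beta(S)$;
\IF{$\beta(S)<\Phi(S,V)/8$ (the iteration \emph{stalls})}
\STATE Record a coordinatewise median $\z$ of $\omega_{S,V}$, and set $U=V$;
\STATE (One round) Worker $k$ reports $H_k(\z)$ with error at most $\theta/2$;
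\ENDIF
\ENDFOR
\STATE Output the recorded point with the smallest average report, or ${\bf 0}$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Exchanging subgradients at points chosen by the master is not enough, even for $s=1$. Let $P_j(\w)=\max_{i\ne j}|w^{(i)}|+|1-\sum_iw^{(i)}|$ for an unknown $j\in[d]$. Its minimizer is the unit vector ${\bf e}_j$, and $P_j(\w)\ge\|\w-{\bf e}_j\|_\infty/d$. At a query $\w$, let $i$ be the first index maximizing $|w^{(i)}|$. All $P_j$ with $j\ne i$ have the same value and a common subgradient at $\w$. So an unsuccessful query excludes only one $j$, and accuracy below $1/(2d)$ needs $\Omega(d)$ queries.
\end{remark}

\section{Convergence of AutoCut}

The analysis rests on two lemmas. All proofs are in the appendix. The first lemma says that a stall is always useful: either the level is too high, or the solution has been found.

\begin{lemma}\label{lem:stall}
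Let Assumptions~\ref{as:convex} and~\ref{as:growth} hold. If $V\le P^*+2\theta$ and $\beta(S)<\Phi(S,V)/8$, then every coordinatewise median $\z$ of $\omega_{S,V}$ satisfies $\|\z-\w^*\|_\infty\le\rho$.
\end{lemma}

The reason is the duality behind Lemma~1 of~\cite{pscope}, by which the local-global gap of \emph{every} partition vanishes at the optimum. We apply this duality to~(\ref{eq:obj}) restricted to a halfspace. It yields $p$ cuts which together remove a constant fraction of the mass. The workers do not know these cuts, but each can find a cut of its own with at least the same gain.

The gains of different workers may overlap. The second lemma shows that the random choices in a phase deal with this.

\begin{lemma}\label{lem:phase}
If a phase starts with $S$ and ends with $S'$, then, conditionally on the past,
\[
\EB\,\beta(S')\le\tfrac12\beta(S)+2\,\EB[\Phi(S,V)-\Phi(S',V)]+p2^{-J}\Phi(S,V).
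\]
\end{lemma}

\begin{definition}
The \emph{description length} of the solution under $\nu$ is $K=-\ln\nu(\{\w\in\Omega:P(\w)\le P^*+\theta\})$.
\end{definition}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:convex} and~\ref{as:growth} hold, and let $\delta\in(0,1)$. If $T\ge68(K+\ln\frac3{\theta\delta})$, then on every data partition the output of AutoCut is $\epsilon$-optimal with probability at least $1-\delta$. Hence
\[
O\Big(\Big(K+\log\frac d{\mu\epsilon\delta}\Big)\log^2p\Big)
\]
rounds suffice, with messages of $O(d\log\frac d{\mu\epsilon})$ bits.
\end{theorem}

\begin{corollary}\label{cor:sparse}
There is a prior, depending only on $d$ and $\theta$, with the following property. Under Assumptions~\ref{as:convex} and~\ref{as:growth}, if $\w^*$ has at most $s$ nonzero coordinates, then on every data partition AutoCut finds an $\epsilon$-optimal point with probability at least $1-\delta$ within
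\[
O\Big(\Big(s\log\frac d{\mu\epsilon}+\log\frac1\delta\Big)\log^2p\Big)
\]
rounds. If $\w^*$ is instead a $d_1\times d_2$ matrix of rank $r\ge1$, where $d=d_1d_2$, another prior gives the same bound with $r(d_1+d_2)$ in place of $s$.
\end{corollary}

The iterations use neither $s$ nor $r$, so a sparser solution is found sooner without any tuning. For $s=d$ we recover the classical cutting plane bound up to logarithms.

\section{Effect of Data Partition}

Corollary~\ref{cor:sparse} holds on the worst partition. One may hope that the uniform partition, which is recommended in~\cite{pscope}, allows a much better dependence on $s$. We show that it does not. Consider the linear model with squared hinge loss and elastic net,
\begin{align}\label{eq:svm}
P(\w)=\frac1{2n}\sum_{i=1}^n(y_i-\x_i^T\w)_+^2+\frac\mu2\|\w\|^2+\mu\|\w\|_1 .
\end{align}

\begin{theorem}\label{thm:lower}
Let $b,\ell\ge1$ be integers and $d\ge(100pbs^5)^{2\ell+3}$. There are $n\le d^2$, $\mu\ge d^{-3}$, and a family of training sets with $\|\x_i\|_\infty,|y_i|\le1$, such that the following hold.
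\begin{enumerate}
\item For each training set, the minimizer of~(\ref{eq:svm}) lies in $\WM$ and has at most $s$ nonzero coordinates.
\item Suppose that a randomized protocol with messages of $bd$ bits finds a $(\mu/33)$-optimal point for each training set, with probability at least $2/3$ over its random bits and the uniform partition. Then it uses at least $\frac18s^{1-1/(\ell+2)}-2$ rounds.
\end{enumerate}
\end{theorem}

There is no restriction on how the messages are computed. If $s$, $p$ and $b$ are $d^{o(1)}$, we can let $\ell\to\infty$, and the bound is $\Omega(s^{1-o(1)})$. If $d$ is large enough to allow $\ell\ge\log_2s$, the bound is at least $s/16-2$. After rescaling, Corollary~\ref{cor:sparse} solves the same problems on every partition with $O(s\log d\log^2p)$ rounds and $b=O(\log d)$. There is no conflict with the fast rates of~\cite{dsvrg,pscope}, because the condition number of these problems exceeds $n$.

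The proof encodes pointer chasing~\cite{nw} in the support of $\w^*$. There must be many more pointers than coordinates, since otherwise one message could carry them all. Each pointer must be represented by a very sparse vector. Finally, errors must not be amplified along the chain, since otherwise $\mu$ would be exponentially small. The next lemma meets all three needs. Its proof puts weights on a graph of large girth, much as in the analysis of LP decoding~\cite{ads}.

\begin{lemma}\label{lem:code}
Let $q\ge3$, $\Delta\ge2$ and $m\ge(q\Delta)^{2\ell+2}$ be integers. Put $N=\lceil m\Delta/(2q)\rceil$ and $\alpha=1/(q(q-1)^\ell)$. There are $\ba_u\in\{0,1\}^m$ and $\bh_u\in\RB^m$, for $u\in[N]$, such that:
\begin{enumerate}
\item each $\ba_u$ has exactly $q$ ones;
\item $\bh_u$ equals $1/q$ on the support of $\ba_u$, and is at most $1/(2q)$ in absolute value elsewhere;
\item $|\bh_u^T\ba_v|\le\alpha$ whenever $u\ne v$.
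\end{enumerate}
\end{lemma}

Call a pair $(t,u)\in[M-1]\times[N]$ a \emph{cell}. A \emph{table} $\sigma$ gives each cell a value in $[N]$. Its \emph{path} is defined by $u_1=1$ and $u_{t+1}=\sigma(t,u_t)$.

\begin{lemma}\label{lem:pointer}
Let $\sigma$ be uniformly random. Give each cell, with its value, to an independent uniformly random worker, and make the owners public. A protocol with $r\le M/2-1$ rounds and messages of $B\ge1$ bits outputs the path with probability at most $\frac12+e(2pBr^2M+1)/N$.
\end{lemma}

Pointer problems under random partitions were studied in~\cite{ccm}. We prove the version above with the decomposition of G\"o\"os, Pitassi and Watson~\cite{gpw}, following its use for two-party pointer chasing by Mao, Yang and Zhang~\cite{myz}.

\section{Handle Local Computation}

AutoCut searches over sets of cuts, which takes time at least exponential in $d$. We can move the exponent from $d$ to $s$ by letting the workers send sparse models instead of cuts. The master fits affine functions below the reported losses. Each worker then doubles the weight of the sparse models at which its affine function is too high. This is the reweighting scheme of Clarkson~\cite{clarkson}, and it is related to the boosting protocol of~\cite{klmy}. It ends quickly here because, although the linear program has about $pd$ variables, just $p$ of its constraints certify a nearly optimal value.

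\begin{theorem}\label{thm:time}
Let Assumption~\ref{as:convex} hold for some minimizer $\w^*$ with at most $s$ nonzero coordinates, where $s$ is known. On every data partition, an $\epsilon$-optimal point can be found with probability at least $2/3$ in $O(ps\log\frac d\epsilon)$ rounds with messages of $\tilde O(psd)$ bits. Each machine uses $(d/\epsilon)^{O(s)}\mathrm{poly}(p)$ arithmetic operations and function evaluations.
\end{theorem}

Splitting the messages gives $\tilde O(p^2s^2)$ rounds with messages of $d$ bits. The running time is polynomial for fixed $s$, and the minimizer need not be unique.

\section{Conclusion}

In this paper, we show that distributed convex learning with an $s$-sparse solution takes about $s$ rounds on every data partition, with only logarithmic dependence on dimension and conditioning. In high dimension, no protocol does much better in the worst case, even on the uniform partition. Our methods are not practical solvers, and we report no experiments. It remains open whether $\mathrm{poly}(s,p,\log\frac d{\mu\epsilon})$ rounds are possible with local computation polynomial in both $d$ and $s$.

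\appendix

\section{Convergence of AutoCut}

For $g\in\CM_k$, the definition of the gain gives
\[
\Gamma(g|S)=\sum_{\w\in\Omega}\nu(\w)\min\Big\{(V-L^S(\w))_+,\ \tfrac1p\big(g(\w)-L_k^S(\w)\big)_+\Big\}.
\]
Both terms in the minimum are nonincreasing in $S$. Adding the cuts of $A$ one at a time, we obtain
\begin{align}\label{eq:sub}
0\le\Gamma(A|S')\le\Gamma(A|S)\le\sum_{g\in A}\Gamma(g|S)\qquad\text{whenever }S\subseteq S'.
\end{align}

\subsection{Proof of Lemma~\ref{lem:stall}}

\begin{proof}
The hypothesis implies $\Phi(S,V)>0$. Write $\omega=\omega_{S,V}$. Suppose that the points with $\|\w-\w^*\|_\infty\ge\rho$ have $\omega$-probability at least $1/2$. We show that $\beta(S)\ge\Phi(S,V)/8$.

Let $\bu$ be uniform on $\{-1,1\}^d$. For every $\x$ we have $\Pr[\bu^T\x\ge\|\x\|_\infty]\ge1/4$. Indeed, a largest coordinate of $\x$ receives the matching sign with probability $1/2$. Independently, the other coordinates contribute a nonnegative sum with probability at least $1/2$. By averaging, there is a $\bu$ for which
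\[
C=\{\w\in\WM:\bu^T(\w-\w^*)\ge\rho\}\qquad\text{satisfies}\qquad\omega(C)\ge1/8 .
\]

Let $\bar\w$ minimize $P$ on the compact convex set $C$. Since $\|\bar\w-\w^*\|\ge\rho/\sqrt d$, Assumption~\ref{as:growth} gives $P(\bar\w)\ge P^*+3\theta$. By the optimality condition and the sum rule for subdifferentials, there are $\zeta_k\in\partial H_k(\bar\w)$ with $\sum_k\zeta_k^T(\w-\bar\w)\ge0$ for all $\w\in C$. Put $\bar g_k(\w)=H_k(\bar\w)+\zeta_k^T(\w-\bar\w)$. Then $\bar g_k\le H_k$, and $\frac1p\sum_k\bar g_k\ge P^*+3\theta$ on $C$.

By~(\ref{eq:lip}), all coefficients of $\bar g_k$ lie in $[-3,3]$. Round each of them down to a multiple of $\theta/(3d)$, and subtract a further $\theta/3$ from the constant term. The result $g_k$ satisfies $\bar g_k-\theta\le g_k\le\bar g_k$ on $\WM$, so $g_k\in\CM_k$. Moreover, $\frac1p\sum_kg_k\ge P^*+2\theta\ge V$ on $C$. These cuts therefore remove all the mass over $C$. By~(\ref{eq:sub}),
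\[
\beta(S)\ge\Gamma(\{g_1,\dots,g_p\}|S)\ge\omega(C)\,\Phi(S,V)\ge\Phi(S,V)/8 ,
\]
which contradicts the hypothesis.

So more than half of $\omega$ lies within $L_\infty$ distance $\rho$ of $\w^*$. Every median of the $j$th coordinate is then within $\rho$ of the $j$th coordinate of $\w^*$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:phase}}

\begin{proof}
Write $\Phi=\Phi(S,V)$. Let $S_j$ be the set of cuts after round $j$ of the phase, so that $S_0=S$ and $S_J=S'$. Let $A_{k,j}$ be the set chosen by worker $k$ in round $j$, taken to be empty for a silent worker. Let $S_{k,j}$ consist of $S_{j-1}$ and the cuts sent in round $j$ by workers $1,\dots,k-1$. Define
\[
x_{k,j}=\frac1{|A_{k,j}|}\sum_{g\in A_{k,j}}\Gamma(g|S_{k,j}),\qquad X_k=\sum_{j=1}^Jx_{k,j},
\]
with $x_{k,j}=0$ if $A_{k,j}=\emptyset$. The workers sample independently. So $x_{k,j}$ is the conditional expectation of the gain of worker $k$'s cut when the cuts of round $j$ are added in order. These gains telescope, and hence
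\begin{align}\label{eq:tele}
\EB\sum_kX_k=\EB[\Phi-\Phi(S',V)].
\end{align}
It now suffices to prove, for every $k$ and every outcome, that
\begin{align}\label{eq:worker}
\beta_k(S')\le\tfrac12\bar\beta_k+2X_k+2^{-J}\Phi .
\end{align}
Since $\beta_k(S')\le\bar\beta_k$, this is clear if $X_k\ge\bar\beta_k/4$. So assume $X_k<\bar\beta_k/4$.

Put $\tau=\bar\beta_k/(2J)>0$, $A_j=A_{k,j}$, and
\[
Q_j=\max_{A\subseteq\CM_k}\{\Gamma(A|S_j)-j\tau|A|\},\qquad j=0,\dots,J .
\]
The set $A_j$ maximizes $\Gamma(A|S_{j-1})-j\tau|A|$. Comparing it with the empty set gives $\Gamma(A_j|S_{j-1})\ge j\tau|A_j|$. Therefore
\begin{align}\label{eq:size}
Q_{j-1}\ge\tau|A_j| .
\end{align}
Comparing it with $A_j\cup A$ gives $\Gamma(A|S_{j-1}\cup A_j)\le j\tau|A|$ for every $A\subseteq\CM_k$. By~(\ref{eq:sub}) and $S_{k,j}\subseteq S_j$,
\[
\Gamma(A|S_j)\le\Gamma(A_j|S_j)+\Gamma(A|S_j\cup A_j)\le|A_j|\,x_{k,j}+j\tau|A| .
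\]
Together with~(\ref{eq:size}), this gives $Q_j\le|A_j|x_{k,j}\le Q_{j-1}x_{k,j}/\tau$. Since $Q_0\le\Phi$, the inequality of arithmetic and geometric means yields
\[
Q_J\le\Phi\prod_{j=1}^J\frac{x_{k,j}}\tau\le\Phi\Big(\frac{X_k}{J\tau}\Big)^J\le2^{-J}\Phi .
\]
Taking $A$ to be a single cut in the definition of $Q_J$ gives $\beta_k(S')\le J\tau+Q_J$, which proves~(\ref{eq:worker}). Summing over $k$ and using~(\ref{eq:tele}) finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $\Psi_t$ be the value of $\Phi(S,U)$ after $t$ outer iterations, with $\Psi_t=0$ after an early stop. Then $\Psi_0=3$.

Condition on the state after $t$ iterations, with $\Psi_t>0$. At the start of the next iteration, the mass below $V$ is $\phi=\Psi_t/2$, and $\beta\le p\phi$. Let $S^+$ be the set of cuts after the $J$ phases, and let $G=\phi-\Phi(S^+,V)$. Applying Lemma~\ref{lem:phase} to each phase gives
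\begin{align}\label{eq:beta}
\EB\,\beta(S^+)\le2^{-J}p\phi+2\,\EB G+2p2^{-J}\phi\le2\,\EB G+\frac\phi{16}.
\end{align}

Put $Z=\Psi_t-\Psi_{t+1}$. If the iteration stalls, then $Z=\phi+G$. If it does not, then $Z\ge G$, because the new cuts remove at least as much mass below $U$ as below $V$. In the latter case we also have $\phi-G\le8\beta(S^+)$. So in both cases
\[
G\le Z\qquad\text{and}\qquad\phi\le Z+8\beta(S^+).
\]
Taking expectations and using~(\ref{eq:beta}) gives $\phi\le17\,\EB Z+\phi/2$. Thus $\EB Z\ge\Psi_t/68$, and $\EB\Psi_T\le3e^{-T/68}$.

Suppose that no iteration stalls at a level $V\le P^*+2\theta$. Then $U>P^*+2\theta$ throughout. Every $\w\in\Omega$ with $P(\w)\le P^*+\theta$ has $U-L^S(\w)\ge\theta$, so $\Psi_T\ge\theta e^{-K}$. By Markov's inequality, this happens with probability at most $3e^{K-T/68}/\theta\le\delta$.

Otherwise, by Lemma~\ref{lem:stall} and~(\ref{eq:lip}), some recorded point $\z$ has $P(\z)\le P^*+2\rho$. The output then has value at most $P^*+2\rho+\theta\le P^*+\epsilon$. Each outer iteration uses at most $J^2+2=O(\log^2p)$ rounds.
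\end{proof}

\subsection{Proof of Corollary~\ref{cor:sparse}}

\begin{proof}
Let $\mathcal G$ be the set of multiples of $\theta/2$ in $[-1,1]$. Under $\nu$, let the coordinates be independent. Each is drawn uniformly from $\mathcal G$ with probability $1/(d+1)$, and is zero otherwise. Round $\w^*$ towards zero to a point $\w^\circ\in\mathcal G^d$. By~(\ref{eq:lip}), $P(\w^\circ)\le P^*+\theta$. Also $\nu(\w^\circ)\ge e^{-1}((d+1)|\mathcal G|)^{-s}$. Hence $K=O(s\log\frac d{\mu\epsilon})$.

In the matrix case, write $\w^*=XY^T$, where $X$ has $r$ orthonormal columns. All entries of $X$ and $Y$ lie in $[-d,d]$. Rounding them towards zero to multiples of $\theta/(4d^2)$ changes each entry of the product by at most $\theta/2$. Let $\nu$ choose a rank uniformly from $[\min\{d_1,d_2\}]$, choose two factors uniformly on this grid in $[-d,d]$, and clip their product to $\WM$. Then $K=O(r(d_1+d_2)\log\frac d{\mu\epsilon})$.
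\end{proof}

\section{Effect of Data Partition}

\subsection{Proof of Lemma~\ref{lem:code}}

\begin{proof}
We build $N$ subsets of $[m]$ of size $q$, called blocks. Distances refer to the bipartite incidence graph of points and blocks. We maintain two properties: each point lies in at most $\Delta$ blocks, and there is no cycle of length at most $4\ell+4$.

While there are fewer than $N$ blocks, more than $m/2$ points lie in fewer than $\Delta$ blocks. At most $(1+\Delta(q-1))^{2\ell+1}\le(q\Delta)^{2\ell+1}$ points are within distance $4\ell+2$ of a given point, and $q(q\Delta)^{2\ell+1}\le m/2$. So we can greedily choose $q$ points, each in fewer than $\Delta$ blocks, at pairwise distances greater than $4\ell+2$. Adding them as a block preserves both properties.

Let $\ba_u$ be the indicator vector of block $u$. At a point whose distance from block $u$ is $2j+1$, with $0\le j\le\ell$, let $\bh_u$ have the value $(-1)^j/(q(q-1)^j)$. Let it be zero elsewhere. The first two claims are immediate.

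Let $v\ne u$ be at distance $2j+2$ from $u$. If $j>\ell$ or the distance is infinite, then $\bh_u^T\ba_v=0$. If $j\le\ell$, exactly one point of $v$ is at distance $2j+1$ from $u$, since two such points would give a cycle of length at most $4j+4$. The other $q-1$ points are at distance $2j+3$. The values of $\bh_u$ on $v$ thus sum to $0$ if $j<\ell$, and to $\pm\alpha$ if $j=\ell$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pointer}}

\begin{proof}
By averaging, we may assume that the protocol is deterministic. We condition on the owners until the last paragraph.

\emph{A decomposition.} Put $\eta=e^{1/M}/N$. Call a nonempty $X\subseteq[N]^I$ \emph{spread} if a uniform $x\in X$ satisfies $\Pr[x_{I'}=y]\le\eta^{|I'|}$ for all $I'\subseteq I$ and all $y$. Let $\mathrm{def}(X)=\ln(N^{|I|}/|X|)\ge0$.

Any $X$ can be partitioned as follows. Let $Y$ be the part of $X$ not yet removed. Choose an inclusion-maximal $I'$ such that, for some $y$, at least an $\eta^{|I'|}$ fraction of $Y$ has $x_{I'}=y$. The empty set qualifies, so $I'$ exists. Remove the piece $X'=\{x\in Y:x_{I'}=y\}$, and repeat. Regard $X'$ as a subset of $[N]^{I\setminus I'}$. It is spread by maximality of $I'$, and
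\begin{align}\label{eq:def}
\mathrm{def}(X')+|I'|/M\le\mathrm{def}(X)+\ln(|X|/|Y|).
\end{align}
For the piece containing a uniform $x\in X$, the mean of the last term is at most $\int_0^1\ln\frac1{1-z}\,dz=1$.

\emph{The state.} For the analysis, we maintain a state. It consists of the transcript, a set of \emph{fixed} cells with their values, and, for each worker $k$, a spread set $X_k$ of possible values of its other cells. We call these other cells \emph{free}. Given the state, the workers' inputs are independent and uniform on the sets $X_k$. Initially all cells are free.

In a round, first restrict each $X_k$ to the inputs consistent with worker $k$'s message. This raises $\mathrm{def}(X_k)$ by at most $B\ln2$ in expectation. Then decompose $X_k$, keep the piece containing the true input, and fix the cells of its set $I'$. Given the old state, the update for worker $k$ depends only on worker $k$'s input. So the inputs remain independent and uniform.

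By~(\ref{eq:def}), the quantity $\sum_k\mathrm{def}(X_k)+\#\{\text{fixed cells}\}/M$ grows by at most $p(B\ln2+1)\le2pB$ per round in expectation. Hence the expected number of fixed cells never exceeds $2pBrM$.

\emph{The frontier.} The \emph{frontier} is the first free cell $(t,u_t)$ on the path, if there is one. It is determined by the state. Consider a round that starts with a frontier, owned by worker $k$. Follow the path from the frontier through free cells of worker $k$. Let $c$ be the first position $(t',u_{t'})$ that is not such a cell, where $t'=M$ is allowed.

A given position $j$ layers ahead can be reached along at most $N^{j-1}$ routes through free cells of worker $k$. Each route has probability at most $\eta^j$. So, given the state, $c$ takes any one value with probability at most $e/N$.

Say that the round has a \emph{jump} if $c$ was fixed before the round, or is a cell of another worker that becomes fixed in the round. Given the state, the set of all such cells is independent of worker $k$'s input, which determines $c$. So a given round has a jump with probability at most $2epBrM/N$. The probability of a jump in any round is at most $2epBr^2M/N$.

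Divide the $M-1$ cells of the path into maximal \emph{runs} with a common owner. Suppose that the frontier is not in the last run and the round has no jump. Then $c$ is the first cell of the next run, and it is still free after the round. So the frontier advances by at most one run. Consequently, if there are at least $r+1$ runs and no jumps, a frontier exists after round $r$. Whenever a frontier exists, the output predicts its value with probability at most $\eta\le e/N$, given the state.

Finally, the owners are independent of $\sigma$. So the number of runs is distributed as $1+\mathrm{Bin}(M-2,1-1/p)$. This is at least $M/2\ge r+1$ with probability at least $1/2$. A union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We may assume $s^{1-1/(\ell+2)}>16$, since otherwise the claim is trivial. Put
\[
q=1+\lceil(8s)^{1/(\ell+2)}\rceil,\qquad M=\lfloor s/q\rfloor,\qquad\Delta=100pbs^4,\qquad m=\lfloor d/M\rfloor .
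\]
Then $3\le q\le4s^{1/(\ell+2)}$, $M\ge4$ and $m\ge d/(2M)\ge(q\Delta)^{2\ell+2}$. Take $N$, $\alpha$, $\ba_u$ and $\bh_u$ from Lemma~\ref{lem:code}. Since $(q-1)^{\ell+2}\ge8s$, we have $\alpha\le q/(8s)\le1/(8M)$.

\emph{The training sets.} Split the first $Mm$ coordinates of $\w$ into $\w_1,\dots,\w_M\in\RB^m$. For a table $\sigma$, use one starting instance and one instance per cell:
\[
f_0(\w)=\tfrac12(1-\bh_1^T\w_1)_+^2,\qquad
f_{t,u}(\w)=\tfrac12\big(\bh_u^T\w_t-\bh_{\sigma(t,u)}^T\w_{t+1}-2\alpha\big)_+^2 .
\]
These have the form required in~(\ref{eq:svm}), and $n=(M-1)N+1\le d\Delta\le d^2$. Put $\lambda=1/(8M^2)$ and $\mu=\lambda/(nq)$. Then $\mu\ge1/(8s^2d^2)\ge d^{-3}$.

\emph{The minimizer.} For $c\in[\frac12,1]^M$ and $0\le t\le M$, let $\xi_t(c)=\lambda\sum_{j>t}(1+c_j)$. Consider the continuous map whose $t$th coordinate is
\[
1-2\alpha(t-1)-\sum_{i=0}^{t-1}\xi_i(c).
\]
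Since $2\alpha M+2\lambda M^2\le\frac12$, it maps $[\frac12,1]^M$ into itself. So it has a fixed point $c$. At this point,
\[
1-c_1=\xi_0,\qquad c_t-c_{t+1}-2\alpha=\xi_t\quad(1\le t<M),\qquad\xi_M=0 .
\]
Let $u_1,\dots,u_M$ be the path of $\sigma$. We claim that the minimizer is given by $\w_t^*=c_t\ba_{u_t}$, with all remaining coordinates zero.

Suppose $u\ne u_t$. Then $\bh_u^T\w_t^*\le\alpha$ and $\bh_{\sigma(t,u)}^T\w_{t+1}^*\ge-\alpha$, so $f_{t,u}$ has zero gradient at $\w^*$. The instances $f_0$ and $f_{t,u_t}$ have the nonnegative residuals $\xi_0$ and $\xi_t$. Hence the gradient of the sum of all losses with respect to $\w_t$ is
\[
(\xi_t-\xi_{t-1})\bh_{u_t}=-\lambda(1+c_t)\bh_{u_t}.
\]
The regularizer in $nP$ is $\frac\lambda q(\frac12\|\w\|^2+\|\w\|_1)$. On the support of $\ba_{u_t}$, its partial derivatives equal $\lambda(1+c_t)/q$ and cancel those of the losses. Off this support, the partial derivatives of the losses are at most $\lambda(1+c_t)/(2q)\le\lambda/q$ in absolute value. So ${\bf 0}\in\partial P(\w^*)$. The point $\w^*$ lies in $\WM$ and has $qM\le s$ nonzero coordinates.

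\emph{The reduction.} Since $P$ is $\mu$-strongly convex, a $(\mu/33)$-optimal point is at distance less than $1/4$ from $\w^*$. Its coordinates above $1/4$ are exactly the support of $\w^*$, which determines the path. Each worker can build its instances from its own cells. So a protocol as in the theorem finds the path with probability at least $2/3$ in the setting of Lemma~\ref{lem:pointer}, with $B=bd$.

Suppose that it uses $r\le M/2-1$ rounds. Since $N\ge d\Delta/(4qM)$ and $qM^4\le s^4$, its success probability is at most
\[
\frac12+\frac{3e\,pbdM^3}{2N}\le\frac12+\frac{6e\,pbqM^4}\Delta\le\frac12+\frac{6e}{100}<\frac23 .
\]
This is a contradiction. Hence $r>M/2-1\ge\frac s{2q}-\frac32\ge\frac18s^{1-1/(\ell+2)}-2$.
\end{proof}

\section{Handle Local Computation}

\subsection{Proof of Theorem~\ref{thm:time}}

\begin{proof}
Let $\Omega$ consist of the points of $\WM$ with at most $s$ nonzero coordinates, all of which are multiples of $\epsilon/4$. Then $|\Omega|=(d/\epsilon)^{O(s)}$. Let $\hat H_k$ be $H_k$ rounded up to a multiple of $\epsilon/2$. By~(\ref{eq:lip}), rounding $\w^*$ towards zero gives $\w^\circ\in\Omega$ with $\frac1p\sum_k\hat H_k(\w^\circ)\le P^*+\epsilon$.

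Worker $k$ keeps a weight on each point of $\Omega$, initially $1$. Repeat the following steps $T=\lceil6p\ln|\Omega|\rceil$ times.
\begin{enumerate}
\item Worker $k$ draws a set $\Omega_k$ of $m$ independent points of $\Omega$, in proportion to its weights. It broadcasts them with their values $\hat H_k$.
\item All machines compute the same optimal solution of the linear program
\[
V=\max\Big\{\frac1p\sum_kb_k\ :\ \|\y_k\|_\infty\le2,\ \ g_k(\w)\le\hat H_k(\w)\ \text{ for all }k\text{ and }\w\in\Omega_k\Big\},
\]
where $g_k(\w)=b_k+(\y_k-\bar\y)^T\w$ and $\bar\y=\frac1p\sum_k\y_k$.
\item Worker $k$ doubles the weights on $E_k=\{\w\in\Omega:g_k(\w)>\hat H_k(\w)\}$.
\end{enumerate}

By linear programming duality, we can compute distributions $\lambda_k$ on $\Omega_k$, with means $\z_k$ and $\z=\frac1p\sum_k\z_k$, such that
\[
V=\frac1p\sum_k\Big(\EB_{\lambda_k}\hat H_k+2\|\z_k-\z\|_1\Big).
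\]
Convexity and~(\ref{eq:lip}) give $P(\z)\le V$. The master outputs the point $\z$ from the round with the smallest $V$.

We use the net theorem of~\cite{behw}. For a family of VC dimension $v$ and $\eta\le1/2$, with probability at least $1-\delta$, an independent sample of size $O(\eta^{-1}(v\log\frac1\eta+\log\frac1\delta))$ meets every member of probability greater than $\eta$. The set $E_k$ misses $\Omega_k$. It is cut out of the points $(\w,\hat H_k(\w))$ by a halfspace of $\RB^{d+1}$, and such sets have VC dimension at most $d+2$. So we can take $m=O(p(d\log(2p)+\log(pT)))$ such that, with probability at least $2/3$, every $E_k$ in every round has at most a $1/(2p)$ fraction of worker $k$'s weight.

Suppose that this event holds and that $V>P^*+\epsilon$ in all $T$ rounds. The function $\frac1p\sum_kg_k$ is the constant $V$, so in each round $\w^\circ\in E_k$ for some $k$. The product over the workers of the weight of $\w^\circ$ is therefore at least $2^T$ at the end. It is also at most the product of the total weights. Hence
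\[
2^T\le|\Omega|^p\Big(1+\frac1{2p}\Big)^{pT}\le|\Omega|^pe^{T/2},
\]
which contradicts the choice of $T$. So the output is $\epsilon$-optimal.

Each message has $O(ms\log\frac d\epsilon)=\tilde O(psd)$ bits. Each round requires a pass over $\Omega$ and a linear program of size polynomial in $p$, $d$ and $\log\frac1\epsilon$.
\end{proof}

\end{document}
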